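# Statistical RIP of Incoherent Unit Norm Tight Frames: An Elementary Proof Without Decoupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sasmal and Murthy showed that a unit norm tight frame (UNTF) of small coherence has the statistical restricted isometry property (StRIP) and the statistical incoherence property (SInCoP). Their proof invokes estimates for random subdictionaries, which depend on decoupling and on the noncommutative Khintchine inequality.**

We give a short proof from first principles. When the columns are drawn one at a time, the strictly upper triangular part of their Gram matrix is revealed one column at a time. A single Chernoff estimate for rank-one sums controls this part, and we derive that estimate by expanding a power series.

For an $m\times M$ UNTF of coherence at most $K/\sqrt m$, and for $0<\delta,\epsilon\le1$, the argument gives the $(t,\delta,\epsilon)$-StRIP whenever $m\ge 4\delta^{-2}t(8+K^2\log(t/\epsilon))$. We also obtain the SInCoP, and we show that basis pursuit recovers a $t$-sparse signal with uniformly random support and signs with probability at least $1-\epsilon$ whenever $m\ge16t(8+K^2\log(8M/\epsilon))$.

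***Index Terms*—** Unit norm tight frame, coherence, random subdictionary, statistical restricted isometry property, basis pursuit.

## I. Introduction

A matrix with unit norm columns is incoherent when every pair of its columns is nearly orthogonal. It has the StRIP of order $t$ when most sets of $t$ columns are nearly orthonormal in the spectral norm. The main result of Sasmal and Murthy [1, Theorems 2–4] is that, for a UNTF of coherence $O(m^{-1/2})$, the first property implies the second with $t$ almost proportional to $m$. The SInCoP and a recovery guarantee for basis pursuit (BP) come with it. The proof in [1] checks the hypotheses of theorems in [2] and [3], and the difficulty lies inside those theorems. Our objective is a complete proof that is short enough to need no such reduction.

The obstacle is that the entries of a random Gram matrix are dependent, because the same random set selects its rows and its columns. Earlier proofs deal with this by decoupling, following Bourgain and Tzafriri [4]. In [2] and [3], the Gram matrix is replaced by a block with independently selected rows and columns. A moment bound based on the noncommutative Khintchine inequality is then applied to each of the two selections.

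The closest earlier simplification is that of Chrétien and Darses [5]. They pass to independent selectors (Poissonization), prove a tail decoupling inequality from a fourth moment bound for Rademacher chaos, and apply the matrix Chernoff inequality three times. In [6], this scheme is extended to nonuniform sampling. In the recent work [7], a different sampling model is treated by tail decoupling followed by three applications of Freedman's inequality. The tail bounds stated in [5]–[7] have a prefactor proportional to $M$. They therefore ask for $m$ of order $t\log M$, whereas the StRIP bound in [1] does not depend on $M$.

The contributions of this paper are the following.

1) We replace decoupling by the identity $H=U+U^*$, where $H$ is the off-diagonal part of the Gram matrix and $U$ is its strictly upper triangular part. One Chernoff estimate then proves the StRIP, directly for sampling without replacement.
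2) We prove that estimate in a few lines. Since the summands have rank one, neither the general Golden–Thompson inequality nor Lieb's concavity theorem is needed.
3) We deduce [1, Theorems 2–4] in full, for real and complex frames and with explicit constants. The same argument covers the UNTFs of coherence $O(m^{-1/3})$ and $O(m^{-1/4})$ in [1, Theorem 11].

Table I compares the arguments.

TABLE I. INGREDIENTS OF THE PROOFS OF STRIP

| Proof | Treatment of dependence | Concentration step | Source of that step |
|---|---|---|---|
| [2], [3], hence [1] | Decoupling | Two matrix moment bounds | Noncommutative Khintchine inequality |
| [5], [6] | Poissonization and tail decoupling | Three Chernoff bounds | Cited matrix Chernoff inequality |
| [7] | Tail decoupling | Three Freedman bounds | Cited matrix Freedman inequality |
| Theorem 2 below | $H=U+U^*$ | One Chernoff bound | Power series expansion (Lemma 1) |

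Several ideas that we use are borrowed. The trace exponential method is due to Ahlswede and Winter [8], and Oliveira [9] used it to simplify Rudelson's bound for rank-one sums. Lemma 1 is a special case of Tropp's Chernoff bound for adapted sequences [10]. Stopping a matrix process at its first failure is a familiar device, used for example in [11]. Bounding a variance by the Gram matrix under study also appears, after decoupling, in [12]. Ordering the variables is classical for scalar quadratic forms [13]. The step from StRIP to recovery is the standard one of Fuchs [14] and Tropp [2]. What we believe to be new is the use of the triangular part to remove decoupling from the analysis of random subdictionaries.

Section II states the main results. Section III treats larger coherence and compares the statements with those of [1]. Section IV concludes, and Section V contains all the proofs.

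## II. StRIP and SInCoP of Incoherent UNTFs

We first fix notation. A matrix $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb C^{m\times M}$ is a *UNTF* if its columns have unit norm and
$$\sum_{i=1}^M\phi_i\phi_i^*=\frac Mm I. \tag{1}$$
In particular, $M\ge m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. Throughout, $1\le t\le M$, $0<\delta\le1$, $0<\epsilon\le1$ and $K>0$. Logarithms are natural, and
$$L=\log(8M/\epsilon)>1 .$$
The set $J$ is uniformly distributed over the $t$-element subsets of $\{1,\dots,M\}$, and $\Phi_J$ consists of the columns indexed by $J$.

*Definition 1:* The coherence of $\Phi$ is $\mu_\Phi=\max_{i\ne j}|\phi_i^*\phi_j|$.

*Definition 2:* [1], [3] The matrix $\Phi$ has the $(t,\delta,\epsilon)$-StRIP if
$$P\big(\|\Phi_J^*\Phi_J-I\|\ge\delta\big)<\epsilon .$$

*Definition 3:* [1], [3] The matrix $\Phi$ has the $(t,\alpha,\epsilon)$-SInCoP if
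$$P\Big(\max_{i\notin J}\|\Phi_J^*\phi_i\|^2\le\alpha\Big)\ge1-\epsilon .$$

*Definition 4:* [1], [3] A $t$-sparse signal $x\in\mathbb R^M$ follows the model $S_t$ if its support is distributed as $J$ and, given the support, its signs are independent and uniform on $\{\pm1\}$. The magnitudes are arbitrary. We say that BP *recovers* $x$ if $x$ is the only minimizer of $\|z\|_1$ subject to $\Phi z=\Phi x$.

Both statistical properties are governed by the quantity
$$\rho(J)=\max_{1\le i\le M}\ \sum_{j\in J\setminus\{i\}}|\phi_j^*\phi_i|^2 .$$
Each sum has at most $t$ terms, so every $J$ satisfies
$$\max_{i\notin J}\|\Phi_J^*\phi_i\|^2\le\rho(J)\le t\mu_\Phi^2. \tag{2}$$

Our basic estimate says that a set with small $\rho(J)$ is rarely ill conditioned.

*Theorem 1:* Let $\Phi$ be an $m\times M$ UNTF, and let $\alpha>0$ satisfy
$$\frac{8t}{m}+\alpha\log\frac t\epsilon\le\frac{\delta^2}4. \tag{3}$$
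Then
$$P\big(\|\Phi_J^*\Phi_J-I\|\ge\delta\ \text{ and }\ \rho(J)\le\alpha\big)<\epsilon .$$

*Proof:* See Sec. V-B1. ∎

For an incoherent frame, (2) makes the condition on $\rho(J)$ automatic. This gives the main theorem. Theorems 2–4 are numbered to match their counterparts in [1].

*Theorem 2:* An $m\times M$ UNTF with $\mu_\Phi\le K/\sqrt m$ has the $(t,\delta,\epsilon)$-StRIP whenever
$$m\ge\frac{4t}{\delta^2}\Big(8+K^2\log\frac t\epsilon\Big). \tag{4}$$
In particular:

1) It has the $(t,\delta,\frac1t)$-StRIP if $m\ge8\delta^{-2}t\,(4+K^2\log t)$.
2) For $t<\frac1\epsilon$, it has the $(t,\delta,\epsilon)$-StRIP if $m\ge8\delta^{-2}t\,(4+K^2\log\frac1\epsilon)$.

*Proof:* See Sec. V-B2. ∎

At this level of coherence, the SInCoP needs no probabilistic argument.

*Theorem 3:* Let $\beta>0$ and $\alpha=\beta/\log(2M/\epsilon)$. An $m\times M$ UNTF with $\mu_\Phi\le K/\sqrt m$ has the $(t,\alpha,\epsilon)$-SInCoP whenever $m\ge K^2\beta^{-1}t\log(2M/\epsilon)$.

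*Proof:* By (2), every $J$ satisfies $\max_{i\notin J}\|\Phi_J^*\phi_i\|^2\le K^2t/m\le\alpha$. ∎

Together, these estimates give the recovery guarantee.

*Theorem 4:* Let $\Phi$ be an $m\times M$ UNTF with $\mu_\Phi\le K/\sqrt m$. If $m\ge16t(8+K^2L)$, then BP recovers a $t$-sparse signal from the model $S_t$ with probability at least $1-\epsilon$.

*Proof:* See Sec. V-B3. ∎

## III. Sparse Recovery with Larger Coherence and Discussion

When the coherence is much larger than $m^{-1/2}$, the bound (2) can be wasteful. The scalar case of the same Chernoff estimate then controls $\rho(J)$.

*Theorem 5:* Let $\Phi$ be an $m\times M$ UNTF, let $\delta\le\frac12$, and suppose that
$$m\ge\frac{64\,tL}{\delta^2}\qquad\text{and}\qquad\mu_\Phi^2\min\{t,L\}\le\frac{\delta^2}{16L}. \tag{5}$$
Then $\Phi$ has the $(t,\delta,\epsilon)$-StRIP and the $(t,\frac{\delta^2}{8L},\epsilon)$-SInCoP, and BP recovers a $t$-sparse signal from $S_t$ with probability at least $1-\epsilon$.

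If $\mu_\Phi\le Km^{-\gamma}$ with $0<\gamma\le\frac12$, then (5) holds whenever
$$m\ge C\,t\,L^{1/\gamma-1},\qquad C=\max\{64/\delta^2,\ (4K/\delta)^{1/\gamma}\}.$$

*Proof:* See Sec. V-B4. ∎

### A. Discussion

- The two cases of Theorem 2 are the bounds $m=O(t\log t)$ and $m=O_\epsilon(t)$ of [1, Theorem 2]. As in [1], they place no restriction on $M$.

- For coherence of order $m^{-1/2}$, $m^{-1/3}$ and $m^{-1/4}$, the guarantees in [1, Theorems 3, 4, 10 and 11] ask for $m$ of order $t(\log(M/\epsilon))^\kappa$ with $\kappa=\frac32,\frac94,3$, respectively. Theorems 3–5 give $\kappa=1,2,3$ and do not assume $\epsilon<1/t$. We do not claim these orders as new, since bounds of this kind also follow from [2], [5], [6]. Our contribution is the proof.

- A separate statement, [1, Theorem 12], concerns binary matrices with constant row and column weights, which need not be tight. We do not prove it, and its cases of coherence $O(m^{-1/3})$ and $O(m^{-1/4})$ need an additional hypothesis. To see this, let $p\ge5$ be prime and take the $p^2\times p^5$ incidence matrix of the graphs of polynomials of degree at most $4$ over $\mathbb F_p$ [15]. It has constant weights and coherence at most $4/p$. Repeating every row $p$ or $p^2$ times gives coherence at most $4m^{-1/3}$ or $4m^{-1/4}$, while the rank stays at most $p^2$. For $t=p^2+1$ and $\epsilon=1/(2t)$, the ratio $m/t$ outgrows every power of $L$. Yet every support of size $t$ carries a nonzero real kernel vector, along which the $\ell_1$ norm is locally affine. Hence no signal with $t$ nonzero entries is the unique BP solution.

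## IV. Conclusions

The StRIP of a UNTF with coherence $O(m^{-1/2})$ follows from one rank-one Chernoff estimate, applied to the columns of the triangular part of the Gram matrix. Each hypothesis has a single role: incoherence bounds the lengths of these columns, and tightness bounds their conditional second moments.

## V. Appendix

### A. Two Elementary Lemmas

Draw $j_1,\dots,j_t$ from $\{1,\dots,M\}$ uniformly without replacement, so that $J=\{j_1,\dots,j_t\}$ is uniform. Let $\mathbb E_k$ denote expectation conditional on $j_1,\dots,j_k$.

*Lemma 1:* Let $a,b,\eta>0$. For $1\le k\le t$, let $w_k\in\mathbb C^d$ be a function of $j_1,\dots,j_k$ with $\|w_k\|^2\le a$ and $\mathbb E_{k-1}w_kw_k^*\preceq bI$. Then
$$P\Big(\Big\|\sum_{k=1}^tw_kw_k^*\Big\|\ge2bt+a\log\frac d\eta\Big)<\eta .$$

*Proof:* By scaling, assume $a=1$. We first show that, for $A\succeq0$ and $\|w\|\le1$,
$$\operatorname{tr}e^{A+ww^*}\le\operatorname{tr}e^A+(e-1)\,w^*e^Aw. \tag{6}$$
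Put $c_n=w^*A^nw\ge0$. If $A$ has eigenvalues $\lambda_i$ and $w$ has coordinates $z_i$ in an orthonormal eigenbasis, then
$$c_0c_{r+s}-c_rc_s=\tfrac12\sum_{i,l}|z_i|^2|z_l|^2(\lambda_i^r-\lambda_l^r)(\lambda_i^s-\lambda_l^s)\ge0 .$$
Since $c_0\le1$, this gives $c_rc_s\le c_{r+s}$.

A product of $n$ factors $A$ and $q\ge1$ factors $ww^*$, in any order, has trace $c_{n_1}\cdots c_{n_q}$ for some $n_1+\dots+n_q=n$. This trace is therefore at most $c_n$. The series for $e^{A+ww^*}$ contains $\binom{n+q}{q}$ such products, each with coefficient $1/(n+q)!$. Hence
$$\operatorname{tr}e^{A+ww^*}-\operatorname{tr}e^A\le\sum_{q\ge1}\sum_{n\ge0}\frac{c_n}{q!\,n!}=(e-1)\,w^*e^Aw,$$
which is (6).

Now let $A_k=\sum_{l\le k}w_lw_l^*$, with $A_0=0$. By (6),
$$\mathbb E_{k-1}\operatorname{tr}e^{A_k}\le\big(1+(e-1)b\big)\operatorname{tr}e^{A_{k-1}}.$$
Since $1+(e-1)b<e^{2b}$, we get $\mathbb E\,e^{\|A_t\|}\le\mathbb E\operatorname{tr}e^{A_t}<d\,e^{2bt}$. Markov's inequality completes the proof. ∎

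The second lemma is the usual random sign argument [2], [14]. It is needed only for recovery.

*Lemma 2:* Fix $J$ with $\|\Phi_J^*\Phi_J-I\|\le\frac12$ and $\rho(J)\le\frac1{16L}$. For all but a fraction at most $\epsilon/2$ of the vectors $s\in\{\pm1\}^J$, BP recovers every signal with support $J$ and signs $s$.

*Proof:* For $i\notin J$, put $g_i=(\Phi_J^*\Phi_J)^{-1}\Phi_J^*\phi_i$. Then $\|g_i\|^2\le4\rho(J)\le\frac1{4L}$.

For uniform $s$ and a real vector $g$ with $\|g\|^2\le\frac1{4L}$, the inequality $\cosh u\le e^{u^2/2}$ gives $\mathbb E\,e^{\theta s^Tg}\le e^{\theta^2/(8L)}$. Taking $\theta=\pm2\sqrt2L$ yields Hoeffding's bound $P(|s^Tg|\ge1/\sqrt2)\le2e^{-L}$. Apply it to the real and imaginary parts of each $g_i$. Outside an event of probability at most $4Me^{-L}=\epsilon/2$, we have $|s^Tg_i|<1$ for all $i\notin J$.

Fix such an $s$, a signal $x$ with support $J$ and signs $s$, and a vector $h\neq0$ with $\Phi h=0$. Then $h_J=-\sum_{i\notin J}h_ig_i$, so $h_i\ne0$ for some $i\notin J$. Therefore
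$$\|x+h\|_1-\|x\|_1\ \ge\ \operatorname{Re}(s^Th_J)+\sum_{i\notin J}|h_i|\ \ge\ \sum_{i\notin J}\big(1-|s^Tg_i|\big)|h_i|\ >\ 0 .$$
Thus $x$ is the unique minimizer. ∎

### B. Proofs of Theorems

*1) Proof of Theorem 1:* Condition (3) forces $t\le m/32\le M/2$. Each $j_k$ is thus drawn uniformly from at least $M/2$ remaining indices, and (1) gives
$$\mathbb E_{k-1}\,\phi_{j_k}\phi_{j_k}^*\preceq\frac2M\sum_{i=1}^M\phi_i\phi_i^*=\frac2mI. \tag{7}$$

For $0\le k\le t$, let $X_k=[\phi_{j_1},\dots,\phi_{j_k},0,\dots,0]\in\mathbb C^{m\times t}$, and let $H_k$ be the off-diagonal part of $X_k^*X_k$. Then $H_0=0$ and $\|H_t\|=\|\Phi_J^*\Phi_J-I\|$. For $k\ge1$, put
$$v_k=X_{k-1}^*\phi_{j_k}\in\mathbb C^t,$$
and note that $\|v_k\|^2\le\rho(J)$.

The strictly upper triangular part of $H_k$ is $U_k=[v_1,\dots,v_k,0,\dots,0]$. Since $H_k=U_k+U_k^*$,
$$\tfrac14\|H_k\|^2\le\|U_kU_k^*\|=\Big\|\sum_{l\le k}v_lv_l^*\Big\|. \tag{8}$$
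Moreover, (7) gives
$$\mathbb E_{k-1}v_kv_k^*\preceq\frac2mX_{k-1}^*X_{k-1}\preceq\frac2m\big(1+\|H_{k-1}\|\big)I. \tag{9}$$

Define $w_k=v_k$ if $\|H_{k-1}\|<\delta$ and $\|v_k\|^2\le\alpha$, and $w_k=0$ otherwise. The first condition depends only on $j_1,\dots,j_{k-1}$, and $w_kw_k^*\preceq v_kv_k^*$ always holds. By (9) and $\delta\le1$, Lemma 1 applies with $d=t$, $a=\alpha$ and $b=4/m$.

Suppose that $\|H_t\|\ge\delta$ and $\rho(J)\le\alpha$, and let $k$ be the first index with $\|H_k\|\ge\delta$. Then $w_l=v_l$ for all $l\le k$. By (8) and (3),
$$\Big\|\sum_{l\le t}w_lw_l^*\Big\|\ \ge\ \Big\|\sum_{l\le k}v_lv_l^*\Big\|\ \ge\ \frac{\delta^2}4\ \ge\ \frac{8t}m+\alpha\log\frac t\epsilon .$$
By Lemma 1 with $\eta=\epsilon$, this has probability less than $\epsilon$. ∎

*2) Proof of Theorem 2:* Take $\alpha=K^2t/m$. By (2), $\rho(J)\le\alpha$ for every $J$, and (3) is exactly (4). So Theorem 1 gives the StRIP. For the first case, put $\epsilon=1/t$. For the second, use $\log(t/\epsilon)\le2\log(1/\epsilon)$. ∎

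*3) Proof of Theorem 4:* Since $\log(2t/\epsilon)\le L$, Theorem 2 gives the $(t,\frac12,\frac\epsilon2)$-StRIP. By (2), $\rho(J)\le K^2t/m\le\frac1{16L}$ for every $J$. Lemma 2 therefore applies outside a set of supports of probability less than $\epsilon/2$. The total failure probability is at most $\epsilon/2+\epsilon/2$. ∎

*4) Proof of Theorem 5:* Put $\alpha=\delta^2/(8L)$. We claim that
$$P(\rho(J)>\alpha)\le\epsilon/8. \tag{10}$$
If $t\le L$, then (2) and (5) give $\rho(J)\le\alpha$ for every $J$.

If $t>L$, fix $i$, and set $w_k=\phi_i^*\phi_{j_k}$ when $j_k\ne i$ and $w_k=0$ otherwise. Condition (5) implies $t\le M/2$, so (7) holds. By (5) and (7), Lemma 1 applies with
$$d=1,\qquad a=\frac{\delta^2}{16L^2},\qquad b=\frac2m,\qquad\eta=e^{-L}.$$
Its threshold is $4t/m+\delta^2/(16L)\le\alpha$. Hence $\sum_{j\in J\setminus\{i\}}|\phi_j^*\phi_i|^2$ exceeds $\alpha$ with probability less than $e^{-L}=\epsilon/(8M)$. A union bound over $i$ proves (10).

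Next,
$$\frac{8t}m+\alpha\log\frac{8t}\epsilon\le\frac{\delta^2}{8L}+\frac{\delta^2}8\le\frac{\delta^2}4,$$
so Theorem 1 applies with $\epsilon/8$ in place of $\epsilon$. Together with (10), it shows that
$$\|\Phi_J^*\Phi_J-I\|<\delta\quad\text{and}\quad\rho(J)\le\alpha$$
with probability greater than $1-\epsilon/4$. This proves the StRIP and the SInCoP. Since $\delta\le\frac12$ and $\alpha\le\frac1{16L}$, Lemma 2 bounds the failure probability of BP by $\epsilon/4+\epsilon/2<\epsilon$.

Finally, suppose $\mu_\Phi\le Km^{-\gamma}$ and put $q=1/(2\gamma)\ge1$. The second condition in (5) holds once
$$m\ge(4K/\delta)^{2q}L^q\min\{t,L\}^q .$$
We have $\min\{t,L\}^q\le tL^{q-1}$ and $L\le L^{2q-1}$. Both conditions in (5) therefore follow from $m\ge CtL^{2q-1}=CtL^{1/\gamma-1}$. ∎
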